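# Tight Matrix-Vector Lower Bounds for Sparse Coding with Nonconvex Penalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearized alternating direction methods access a dictionary $A$ only through products with $A$ and $A^\top$, and their descent analysis suggests $O(\varepsilon^{-2})$ products for accuracy $\varepsilon$. We prove that this order is optimal already for sparse coding, where the loss is a convex quadratic and the penalty is separable and fully known. Let $\|A\|^2\le L$, and let $\Delta$ bound the initial optimality gap. For $\ell_0$ and every other sublinear concave penalty, any randomized algorithm needs $\Omega(L\Delta/\varepsilon^2)$ products to find an $\varepsilon$-fixed point of the linearized step whose objective is at most $\Delta$ above the initial one. This holds even for dictionaries of bounded condition number. For the MCP and SCAD penalties with concavity $\rho\le L$, an $\varepsilon$-KKT point costs $\Theta(\sqrt{L\rho}\,\Delta/\varepsilon^2)$ products; here the condition on the objective is imposed only when $\rho/L$ exceeds an absolute constant. The bounds hold for sufficiently small $\varepsilon$. The scale of the penalty is chosen with $\varepsilon$, and the dimension is polynomial in the bound.

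## 1 Introduction

Many tasks in signal and image processing ask for a sparse code $x\in\mathbb R^n$ of a signal $c$ in a dictionary $A$. A standard model is the linearly constrained separable program

$$\min_{x,y}\ \sum_{j=1}^n f(x_j)+\tfrac12\|y\|^2,\quad\text{s.t. } Ax+y=c, \tag{1}$$

where $f$ is a nonconvex, nonsmooth penalty such as $\ell_0$, $\ell_q$ with $0<q<1$, SCAD (Fan and Li 2001) or MCP (Zhang 2010). Eliminating $y$ gives

$$\min_x\ F(x)=\sum_{j=1}^n f(x_j)+g(x),\qquad g(x)=\tfrac12\|Ax-c\|^2. \tag{2}$$

Wang et al. (2016) proposed a linearized alternating direction method with penalization (LADMP) for separable programs and applied it to (1) with the $\ell_0$ penalty. Each stage of LADMP then solves a rescaled copy of (2), at a constant number of products per iteration. They state no rate, but a sufficient descent lemma such as theirs leads to order $\varepsilon^{-2}$ per stage. Jiang et al. (2019) prove this order for related methods. For convex $f$, order $\varepsilon^{-1}$ suffices (Lee, Park, and Ryu 2021). Since $g$ is a convex quadratic and $f$ is an explicit function of one variable, one may hope to accelerate LADMP as well.

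Existing lower bounds leave this possibility open. Order $\varepsilon^{-2}$ is necessary for general smooth functions (Carmon et al. 2020), for weakly convex smooth functions (Zhou and Gu 2019), and for affinely constrained composite problems (Liu, Lin, and Xu 2025). For deterministic algorithms, it remains necessary for composite problems with higher-order smoothness (arXiv:2612.32206). These results use specially designed functions that are accessed through an oracle. In (2) only $A$ is unknown, and the usual device of hiding a hard function by a rotation would destroy separability. The matrix-vector lower bounds of Simchowitz, El Alaoui, and Recht (2018) and Braverman et al. (2020) concern eigenvectors and unpenalized least squares, where acceleration is possible.

In this paper we prove the two lower bounds described in the abstract (Theorems 6 and 8). Both match known upper bounds. To our knowledge, they are the first bounds of order $\varepsilon^{-2}$ for (2) that hold against all matrix-vector algorithms. We hide a chain of sparse supports in $A$, show that every acceptable output must activate the whole chain, and show that one product uncovers at most one link.

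Several ingredients have earlier sources. Chain arguments are used by Carmon et al. (2020). Banded random matrices with a travelling front come from spatial coupling (Krzakala et al. 2012). Kelner et al. (2024) use a nearly singular negative spike to hide a sparse dependency. We track overlaps by a change of measure, as do Simchowitz, El Alaoui, and Recht (2018). Our comparison with a Gaussian channel is in the spirit of Celentano, Montanari, and Wu (2020).

## 2 Preliminaries

An *instance* is a pair $(A,c)$ with $\|A\|^2\le L$ and $F(0)-\inf F\le\Delta$. Here $\|\cdot\|$ is the Euclidean or spectral norm.

### 2.1 The Linearized Step and Known Upper Bounds

The linearized step at $x$ is

$$x^+\in\arg\min_z\ \sum_j f(z_j)+L\Big\|z-x+\frac{\nabla g(x)}{2L}\Big\|^2. \tag{3}$$

Put $\varphi=2L(x-x^+)-\nabla g(x)$. Then $\varphi_j$ is a subgradient of $f$ at $x_j^+$, and

$$\|\nabla g(x^+)+\varphi\|\le 2L\|x-x^+\|,\qquad F(x^+)\le F(x)-\tfrac L2\|x-x^+\|^2. \tag{4}$$

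We use three terms for a point $x$.

- It is an *$\varepsilon$-KKT point* if $\|\nabla g(x)+\varphi\|\le\varepsilon$ for some $\varphi$ with $\varphi_j\in\partial f(x_j)$, the limiting subdifferential.
- It is an *$\varepsilon$-fixed point* if $2L\|x-x^+\|\le\varepsilon$ for some $x^+$ in (3).
- It is *admissible* if $F(x)\le F(0)+\Delta$.

For $\ell_0$ and $\ell_q$ the origin is always a KKT point, so fixed points are the meaningful target. By (4), iterating (3) from the origin gives admissible points of both kinds after $O(1+L\Delta/\varepsilon^2)$ products.

We also use a result of Kong, Melo, and Monteiro (2019). Suppose an objective is the sum of a closed convex function and a $\rho$-weakly convex function with $L$-Lipschitz gradient, where $\rho\le L$. Their method finds a point with a subgradient of norm at most $\varepsilon$ in

$$O\big(\sqrt{L\rho}\,\Delta/\varepsilon^2+\sqrt{L/\rho}\,\log(1+L/\rho)\big) \tag{5}$$

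gradient and proximal evaluations. This applies to (2) whenever $f(t)+\rho t^2/2$ is convex.

### 2.2 Notations and Assumptions

1. An *algorithm* knows $f,c,L,\Delta,\varepsilon$ and the dimensions. It adaptively requests exact products $Av$ and $A^\top y$. Randomness and all other measurable computations are free.

2. A *sublinear concave penalty* is an even function $f\not\equiv0$ that is concave and nondecreasing on $[0,\infty)$, with $f(0)=0$ and $f(t)/t\to0$ as $t\to\infty$. Examples are $\ell_0$, $\ell_q$, $\log(1+|t|)$, MCP and SCAD.

3. A *profile* is a nonincreasing function $\psi:(0,\infty)\to[0,1]$ with $\psi(r)\ge1-r$, and with $\psi(r)=0$ for $r>2$. It defines the penalties
$$f_{\lambda,\rho}(t)=\lambda\int_0^{|t|}\psi(\rho r/\lambda)\,dr.$$
MCP has $\psi(r)=(1-r)_+$. SCAD with parameter $a>2$ has $\rho=\frac1{a-1}$ and $\psi(r)=\min\{1,(\frac a{a-1}-r)_+\}$. The capped $\ell_1$ penalty has $\psi=\mathbf 1_{(0,1]}$.

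4. We write $\Pi_V$ for the orthogonal projection onto $V$, $\mathbf 1_S$ for the indicator vector of $S$, and $\mathbf 1$ for the all-ones vector.

5. Let $\Gamma$ have $m$ rows and independent $\mathcal N(0,1)$ entries, and let $V$ be a fixed subspace. With probability at least $1-2e^{-t^2/2}$, every unit $v\in V$ satisfies
$$\big|\|\Gamma v\|-\sqrt m\big|\le\sqrt{\dim V}+t \tag{6}$$
(Davidson and Szarek 2001, Theorem II.13).

## 3 Lower Bounds for Nonconvex Sparse Coding

We work in normalized units and rescale at the end. Throughout, $B\ge2$ is fixed, $N$ is a large integer, and $1\le X\le N$. The number $B$ will bound the relevant subgradients of $f$, and $X$ is the scale beyond which $f$ is nearly flat. Asymptotic notation refers to $N\to\infty$; it is uniform in $X$ but may depend on $B$.

### 3.1 The Proposed Instance

Set

$$w=N^{22},\quad p=N^{-6},\quad s=pw,\quad m=\lfloor w/3000\rfloor,\quad \tau=N^{-3},\quad\theta=N^{-14}.$$

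Divide $n=Nw$ coordinates into $N$ *layers* of size $w$, and write $x=(x^1,\dots,x^N)$. Independently in each layer $i$, choose a uniformly random $s$-subset $S_i$. Let $S=\bigcup_iS_i$, and define the unit vectors

$$u_i=\frac{\mathbf 1_{S_i}-p\mathbf 1}{\sqrt{s(1-p)}}\in\mathbb R^w,\qquad h_i=\frac{(u_i,u_{i+1})}{\sqrt2}\in\mathbb R^{2w}.$$

For $i<N$, let $\Gamma_i$ be independent $m\times2w$ standard Gaussian matrices, and put

$$Z_i=\Gamma_i\big(I-(1-\tau)h_ih_i^\top\big).$$

Given $S$, the rows of $Z_i$ are independent with law $\mathcal N(0,I-(1-\tau^2)h_ih_i^\top)$.

Let $C_0\ge1$ be the absolute constant of Lemma 2 below, and set

$$b=\frac1{8C_0},\qquad J=4B\sqrt X,\qquad H=\frac{576J^2}{b},\qquad\kappa=\frac b{4H}.$$

The dictionary has three groups of rows:

$$Ax=\Big(\big(m^{-1/2}Z_i(x^i,x^{i+1})\big)_{i<N},\ \ \big(w^{-1/2}\langle\mathbf 1,x^i\rangle\big)_{i\le N},\ \ \sqrt\kappa\,x\Big).$$

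The signal $c$ is zero on the first two groups and equals $\kappa^{-1/2}(b\mathbf 1+3J\mathbf 1_{S_1})$ on the third. Thus $c$ reveals only $S_1$, and

$$A^\top c=b\mathbf 1+3J\mathbf 1_{S_1},\qquad A^\top A\succeq\kappa I.$$

The normalized parameters are

$$L_0=60000,\qquad\Delta_0=338B^2sN/\kappa,\qquad\varepsilon_0^2=sbJ/48.$$

They satisfy $\varepsilon_0^2\le\kappa\Delta_0$ and

$$L_0\Delta_0/\varepsilon_0^2=C_BN\sqrt X, \tag{7}$$

where $C_B\ge1$ depends only on $B$.

### 3.2 Analysis of the Instance

The analysis has two parts. First we show that every acceptable output is correlated with $u_N$. Then we show that such a correlation costs about $N$ products.

**Location of Approximate Solutions.** We begin with the properties of the Gaussian blocks that we need.

**Lemma 1** *There are an absolute constant $c_0\in(0,1/4)$ and a number $\delta=O(N^{-3}\sqrt{\log N})$ such that, with probability $1-o(1)$, the following hold for all $i<N$:*

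1. *$\|\Gamma_i\|^2\le25000m$.*
2. *$\|\Gamma_iv\|^2\ge m\|v\|^2/4$ whenever $v$ is constant outside a set of at most $2c_0w$ coordinates.*
3. *$\big|\|\Gamma_iv\|^2/m-\|v\|^2\big|\le\delta\|v\|^2$ whenever $v$ is constant outside a set of at most $4s$ coordinates.*

**Proof** The first claim follows from (6) with $V=\mathbb R^{2w}$. The vectors that are constant outside $r$ coordinates form at most $(2ew/r)^r$ subspaces of dimension $r+1$. Apply (6) to each with $t^2=4r\log(2ew/r)$. Except with probability $2e^{-r}$, the distortion of $\Gamma_i/\sqrt m$ on all of them is at most an absolute constant times $\sqrt{r\log(2ew/r)/m}$. Take $r=\lfloor2c_0w\rfloor$ with $c_0$ small, and then $r=4s$. A union bound over $i$ finishes the proof. ∎

Call the instance *regular* if these properties hold. In that case $\|A\|^2\le50000+1+\kappa\le L_0$. Define

$$M(x)=\sum_j\min\{|x_j|,1\},\qquad W(x)=\|Ax\|^2+M(x).$$

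**Lemma 2** *There is an absolute constant $C_0\ge1$ such that, on a regular instance, every $x$ satisfies*

$$|\langle\mathbf 1,x\rangle|\le C_0W(x)+\sqrt{sN}\,\|x\|. \tag{8}$$

*If $W(x)\le c_0w$, the same bound holds for $\|x\|_1$.*

**Proof** Write $x=x'+x''$, where $x'$ keeps the entries of magnitude above $1$. Consider the pair of layers $(i,i+1)$ and restrict all vectors to it. Let $M_i$ be its contribution to $M(x)$, so that $\|x''\|^2\le\|x''\|_1\le M_i$. Call the pair *crowded* if $x'$ has more than $c_0w$ nonzero entries in it.

If the pair is crowded, then $w\le M_i/c_0$. Each of its layers $a$ therefore satisfies

$$|\langle\mathbf 1,x^a\rangle|\le\langle\mathbf 1,x^a\rangle^2/w+M_i/c_0.$$

If the pair is not crowded, let $U$ be the set of its coordinates outside $S$. Lemma 1(2) applies to $v=(I-(1-\tau)h_ih_i^\top)x'$. On $U$, the vector $v$ differs from $x'$ by a constant, and $x'$ vanishes on at least half of $U$. Hence $\|v\|^2\ge\|x'_U\|^2/2$, and

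$$\|x'_U\|_1\le\|x'_U\|^2\le\frac8m\|Z_ix'\|^2\le\frac{16}m\|Z_ix\|^2+400000M_i.$$

Assign to each layer one pair containing it, and sum these estimates. Together with $\|x''\|_1\le M(x)$ and $\|x_S\|_1\le\sqrt{sN}\|x\|$, this gives (8). Only the first two groups of rows were used, so $C_0$ does not depend on $b$ or $\kappa$. If $W(x)\le c_0w$, no pair is crowded, and the same sum bounds $\|x\|_1$. ∎

Since $\kappa\|x\|^2\le W(x)$ and $b\sqrt N+3J\le13B\sqrt N$, Lemma 2 gives

$$\langle A^\top c,x\rangle\le\tfrac18W(x)+13B\sqrt{sNW(x)/\kappa}\le\tfrac14W(x)+\Delta_0. \tag{9}$$

So if $f(0)=0$ and $f(t)\ge\min\{|t|,1\}$, then

$$F(x)-F(0)\ge\tfrac14W(x)-\Delta_0. \tag{10}$$

In particular, the initial gap is at most $\Delta_0$. The next lemma shows that the activation started in $S_1$ cannot stop before the last layer.

**Lemma 3** *Let the instance be regular and $N$ large. Suppose that $W(x)\le24\Delta_0$ and that some $\varphi\in\mathbb R^n$ satisfies*

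$$\|\nabla g(x)+\varphi\|\le\varepsilon_0,\qquad\|\varphi\|_\infty\le B,\qquad|\varphi_j|\le b/4\ \text{ whenever }|x_j|>X. \tag{11}$$

*Then $\langle u_N,x^N\rangle^2>\theta\|x^N\|^2$.*

**Proof** *Step 1: removing the noise.* We have $W(x)=O(sNX)=o(w)$. From $\kappa\|x\|^2\le W(x)$ and Lemma 2,

$$\|x\|^2=O(sNX^2),\qquad\|x\|_1=O(sNX). \tag{12}$$

Let $I_i$ be the coordinate projection onto layers $i$ and $i+1$. Put

$$\bar h_i=\frac{\mathbf 1_{S_i\cup S_{i+1}}}{\sqrt{2s}},\qquad G=\kappa I+\sum_{i<N}(I_i-\bar h_i\bar h_i^\top).$$

Let $v$ be a unit vector supported on $S_i$, and let $v'$ be an $s$-sparse unit vector. Then

$$|\langle v,(A^\top A-G)v'\rangle|\le2(\delta+\tau^2+\sqrt p)+p.$$

Indeed, at most two Gaussian blocks contribute. For each we use Lemma 1(3), polarization, and $\|h_ih_i^\top-\bar h_i\bar h_i^\top\|=\sqrt p$. The second group of rows contributes at most $s/w=p$.

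Sorting the entries of $x$ by magnitude splits it into $s$-sparse pieces whose norms sum to at most $\|x\|+\|x\|_1/\sqrt s=O(\sqrt sN^2)$. Therefore

$$\big\|((A^\top A-G)x)_S\big\|=O\big(\sqrt N\cdot N^{-3}\sqrt{\log N}\cdot\sqrt sN^2\big)=o(\sqrt s).$$

For large $N$, the vector $r=(Gx-A^\top c+\varphi)_S$ thus has norm at most $2\varepsilon_0$.

*Step 2: a scalar recursion.* Let $\alpha_i,\bar\varphi_i,\bar r_i$ be the averages of $x,\varphi,r$ over $S_i$, and let $e_i=\|r_{S_i}\|/\sqrt s$. For $j\in S_i$,

$$r_j=\kappa x_j+\sum_{i'}\Big(x_j-\frac{\alpha_i+\alpha_{i'}}2\Big)-b-3J\,\mathbf 1_{\{i=1\}}+\varphi_j, \tag{13}$$

where $i'$ runs over the one or two neighbouring layers. Subtracting the average of (13) gives

$$|x_j-\alpha_i|\le|r_j-\bar r_i|+2B.$$

Put $X_1=X+3B$, and call the index $i$ *sticky* if $|\alpha_i|\le X_1$. If $i$ is not sticky and $|x_j|\le X$, then $|r_j-\bar r_i|>B\ge|\varphi_j|$. With (11), this shows that $|\varphi_j|\le b/4+|r_j-\bar r_i|$ on all of $S_i$. Hence $\bar\varphi_i\le b/4+e_i$ for every index that is not sticky.

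Define $d_0=3J$, $d_N=0$, and $d_i=(\alpha_i-\alpha_{i+1})/2$ for $0<i<N$. The average of (13) reads

$$d_i-d_{i-1}=b-\kappa\alpha_i-\bar\varphi_i+\bar r_i.$$

If $\alpha_i\le H$, the right side is at least $b/2-2e_i-B\mathbf 1_{\{i\text{ sticky}\}}$. Also $2e_i\le b/4+4e_i^2/b$ and $\sum_ie_i^2\le4\varepsilon_0^2/s=bJ/12$. Consequently, if $\alpha_{i+1},\dots,\alpha_{i+\ell}\le H$ and $\ell'$ of these indices are sticky, then

$$d_{i+\ell}\ge d_i+b\ell/4-B\ell'-J/3. \tag{14}$$

*Step 3: the front cannot stop.* We claim that $\alpha_i>H/2$ for all $i$. Otherwise, let $i_1$ be the first index with $\alpha_{i_1}\le H/2$. Let $i_0$ be the last earlier index with $\alpha_{i_0}>H$, or $i_0=0$ if there is none. The $\ell=i_1-i_0-1$ indices between them are not sticky, because $H/2\ge X_1$.

We first show that

$$d_{i_1-1}\ge3J-J/3. \tag{15}$$

If $i_0=0$, this follows from (14). If $i_0\ge1$, then $d_{i_0}>0$ and $d_{i_0}+\dots+d_{i_1-1}\ge H/4$. Apply (14) once from $i_0$ and once from the index of the largest term in this sum. We obtain

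$$d_{i_1-1}+\frac J3\ge\max\Big\{\frac{b\ell}4,\frac H{4(\ell+1)}\Big\}\ge\frac{\sqrt{bH}}8=3J,$$

where the second inequality follows by comparing $\ell$ with $\sqrt{H/b}\ge1$.

Next we show by induction that $d_i\ge J$ for $i_1\le i\le N$. If this holds before $i$, then $\alpha_{i_1},\dots,\alpha_i$ decrease by at least $2J$ at each step. These values are all at most $H$, and at most $X_1/J+1$ of the indices are sticky. Since $BX_1\le J^2/3$ and $B\le J/3$, (14) and (15) give $d_i\ge3J-4J/3\ge J$. At $i=N$ this contradicts $d_N=0$, and the claim follows.

Finally, by (12),

$$\langle u_N,x^N\rangle\ge\sqrt s\,\big(H/2-O(pNX)\big)\ge\sqrt s\,H/4.$$

As $H\ge X$, (12) yields $\langle u_N,x^N\rangle^2/\|x^N\|^2=\Omega(1/N)$, which exceeds $\theta$. ∎

**Slow Discovery of the Supports.** We will compare an arbitrary algorithm with an observer who sees $u_i$ once through Gaussian noise. The next lemma treats that observer.

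**Lemma 4** *Let $\xi\in\{0,1\}^w$ have independent Bernoulli$(p)$ entries, and put $u=(\xi-p\mathbf 1)/\omega$ with $\omega^2=wp(1-p)$. Let $y=Ru+\zeta$, where $\zeta$ is an independent standard Gaussian vector and $0\le R\le5\sqrt{m\theta}$. Let $V$ be a random subspace of dimension at most $N$ that is conditionally independent of $u$ given $y$. Then, for large $N$,*

$$\Pr(\|\Pi_Vu\|^2>\theta)\le e^{-N^2/17}.$$

**Proof** Put $a=R/\omega$, so that $a\le\sqrt{\theta/p}=N^{-4}$. Given $y$, the entries of $\xi$ are independent, with means $\pi_j$. The log odds of $\pi_j$ differ from those of $p$ by $l_j=a\zeta_j\pm a^2/2$.

Except with probability $2we^{-N^8/8}+e^{-w/8}$, we have $\|\zeta\|_\infty\le N^4/2$ and $\|\zeta\|\le\frac32\sqrt w$. Then $\|l\|_\infty\le1$ and $\|l\|\le2a\sqrt w$. The derivative of the logistic function changes by at most a factor $e$ over a unit interval, so $|\pi_j-p|\le e\,p(1-p)|l_j|$. Hence

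$$\|\mathbb E[u\mid y]\|\le2eR/\sqrt w\le10e\sqrt{\theta/3000}<\sqrt\theta/2.$$

Given $y$ and $V$, the entries of $u-\mathbb E[u\mid y]$ are independent and centered, and each ranges over an interval of length $1/\omega$. Apply Hoeffding's inequality on a $\frac12$-net of the unit sphere of $V$. The projection of this vector onto $V$ has norm above $\sqrt\theta/2$ with probability at most

$$5^Ne^{-\omega^2\theta/8}\le5^Ne^{-N^2/16}.$$

Adding the failure probabilities proves the lemma. ∎

Number the products of an algorithm by $t=1,2,\dots$. Let $V_i^t$ be the span of the components $v^i$ of all vectors $v$ submitted for a product $Av$ up to time $t$, with $V_i^0=\{0\}$. Say that layer $i$ is *exposed at time $t$* if $\|\Pi_{V_i^t}u_i\|^2>\theta$.

**Lemma 5** *For every algorithm, with probability $1-o(1)$, no layer $i$ is exposed at a time $t<i$. The bound is uniform over algorithms.*

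**Proof** Fix the random seed of the algorithm. For $1\le t<i\le N$, let $E_{i,t}$ be the event that layer $i$ is exposed at time $t$, while none of the layers $i-1,i,i+1$ is exposed at time $t-1$. Nonexistent layers and blocks are ignored. The earliest violation of the lemma produces one of these events. It therefore suffices to prove $\Pr(E_{i,t})=O(N^{-5/2})$.

Condition on all supports except $S_i$ and on all blocks except $Z_{i-1}$ and $Z_i$. This fixes $c$, since $i\ge2$. Each product amounts to one right query $Zv$ or one left query $Z^\top y$ to each of these two blocks. We follow the first $t-1$ products, and stop without answering if a query exposes one of the three layers. No stop occurs on $E_{i,t}$.

*Step 1: the law of an answer.* Consider one of the two blocks $Z$, with its vector $h$. Let $V$ and $Y$ be the spans of its earlier right and left queries. By linearity, we may take each new query to be a unit vector orthogonal to $V$ or $Y$, respectively, and skip redundant queries. By the stopping rule, $\|\Pi_Vh\|^2\le\theta$ holds before and after every answered query. Put

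$$\beta=\frac{1-\tau^2}{1-(1-\tau^2)\|\Pi_Vh\|^2}\le2,\qquad h_\perp=\Pi_{V^\perp}h.$$

For each earlier right query $v_r$, let $\hat z_r$ be the component of $Zv_r$ orthogonal to the left queries that preceded it. Let

$$D=\sum_r\langle v_r,h\rangle\hat z_r,\qquad\text{so that}\qquad\Pi_{Y^\perp}Z\Pi_Vh=\Pi_{Y^\perp}D.$$

Each query is a function of earlier answers. Given $S_i$, conditioning on the past is therefore ordinary Gaussian conditioning on $Z\Pi_V$ and $\Pi_YZ$, as in Bolthausen (2014). For a row $q\sim\mathcal N(0,I-(1-\tau^2)hh^\top)$, the law of $\Pi_{V^\perp}q$ given $\Pi_Vq$ is

$$\mathcal N\big(-\beta\langle q,\Pi_Vh\rangle h_\perp,\ \Pi_{V^\perp}-\beta h_\perp h_\perp^\top\big).$$

Hence the answer to a right query $v$ is a vector determined by earlier answers plus $\Pi_{Y^\perp}z$, where

$$z\sim\mathcal N\big(-\beta\langle v,h\rangle\Pi_{Y^\perp}D,\ (1-\beta\langle v,h\rangle^2)I_m\big). \tag{16}$$

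The answer to a left query $y$ is a vector determined by earlier answers plus $\Pi_{V^\perp}\zeta$, where

$$\zeta\sim\mathcal N\big(\gamma h,\ I_{2w}-\beta h_\perp h_\perp^\top\big),\qquad\gamma=-\beta\langle y,D\rangle. \tag{17}$$

The covariance in (17) is at most $I$ and has determinant at least $\tau^2$.

Generate the run from such *innovations*, with one pair $(z,\zeta)$ for each block and each time before $t$. Unused innovations are standard Gaussian, and for them $\gamma=0$. Apart from the stopping rule, the map from innovations to queries does not involve $S_i$.

*Step 2: the right innovations.* Let $Q$ be the law of the process in which every $z$ is standard Gaussian, while (17) is kept. Under $Q$, the vector $D$ is a martingale with $\mathbb E\|D\|^2\le m\theta$. For $0\le\chi\le\frac12$,

$$\mathrm{KL}\big(\mathcal N(0,I_m)\,\|\,\mathcal N(\mu,(1-\chi)I_m)\big)\le m\chi^2+\|\mu\|^2.$$

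Each use of (16) thus contributes at most $8m\theta^2$ to the divergence of $Q$ from the true law. There are at most $2N$ uses. By the chain rule and Pinsker's inequality, the total variation distance is at most $\sqrt{8Nm}\,\theta\le N^{-5/2}$.

*Step 3: the size of the shifts.* Under $Q$, each $\hat z_r$ is conditionally a standard Gaussian vector in a subspace of some dimension $m_r\le m$. The Gram matrix of the $\hat z_r$ differs from $\mathrm{diag}(m_r)$ by a matrix whose expected squared Frobenius norm is at most $3N^2m$. Let $\mathcal G$ be the event that the Gram matrices of both blocks have norm at most $2m$. Markov's inequality gives $Q(\mathcal G^c)\le6N^2/m$.

A left query is orthogonal to all later $\hat z_r$. In the formula for $\gamma$ we may therefore replace $D$ by its final value, which has squared norm at most $2m\theta$ on $\mathcal G$. The left queries to a block are orthonormal. Summing over both blocks, we get

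$$\sum\gamma^2\le16m\theta\quad\text{on }\mathcal G. \tag{18}$$

*Step 4: the left innovations.* Let $\Phi$ be the standard Gaussian density on $\mathbb R^{2w}$. The density in (17) is at most $\tau^{-1}\Phi(\zeta-\gamma h)$. Choosing the integer below that is nearer to $\langle\zeta,h\rangle$ shows that

$$\Phi(\zeta-\gamma h)\le2\max_{k\in\{\lfloor\gamma\rfloor,\lfloor\gamma\rfloor+1\}}\Phi(\zeta-kh).$$

By (18), on $\mathcal G$ the chosen integers form a vector $\mathbf k$ with at most $2N$ entries and

$$\|\mathbf k\|\le4\sqrt{m\theta}+\sqrt{2N}\le5\sqrt{m\theta}.$$

There are $e^{O(N\log N)}$ such vectors. For each one, let $Q_{\mathbf k}$ be the law under which, given $S_i$, the innovations are independent, each $z$ is standard, and each $\zeta$ is $\mathcal N(kh,I)$ with its own entry $k$ of $\mathbf k$. Multiplying the conditional densities gives

$$Q(E_{i,t}\cap\mathcal G)\le(2/\tau)^{2N}\sum_{\mathbf k}Q_{\mathbf k}\big(\|\Pi_{V_i^t}u_i\|^2>\theta\big),$$

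where the runs on the right are not stopped.

The uniform law on $s$-subsets is at most $w+1$ times the Bernoulli$(p)$ law, because $s=pw$ is a mode of the binomial distribution. Pass to the Bernoulli law at this cost, keeping the formulas for $u_i$ and $h$. Under $Q_{\mathbf k}$, the innovations have a sufficient statistic for $u_i$ of the form $(\|\mathbf k\|/\sqrt2)u_i$ plus standard Gaussian noise. The space $V_i^t$ is a function of the innovations, so Lemma 4 applies. Thus

$$Q(E_{i,t}\cap\mathcal G)\le e^{O(N\log N)-N^2/17}.$$

With Steps 2 and 3, this gives $\Pr(E_{i,t})=O(N^{-5/2})$. ∎

**Main Lower Bound.** Suppose an algorithm makes at most $N-2$ products. Treat its output as one more query to $A$. If the output meets the hypotheses of Lemma 3, it exposes layer $N$ before time $N$. Lemmas 1 and 5 therefore give:

> **(∗)** Conditionally on regularity, an algorithm with at most $N-2$ products outputs a point satisfying $W(x)\le24\Delta_0$ and (11) with probability $o(1)$.

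To return to general units, put $k=L/L_0$ and $\sigma_1=\varepsilon/(k\varepsilon_0)$. Replace the normalized data $(A,c,f_0)$ by

$$\big(\sqrt k\,A,\ \ \sigma_1\sqrt k\,c,\ \ k\sigma_1^2f_0(\cdot/\sigma_1)\big). \tag{19}$$

The objective becomes $k\sigma_1^2F(\cdot/\sigma_1)$, and both kinds of residual are multiplied by $\varepsilon/\varepsilon_0$. Choose

$$N=\Big\lfloor\frac{L\Delta}{C_B\sqrt X\,\varepsilon^2}\Big\rfloor. \tag{20}$$

By (7), the rescaled value of $\Delta_0$ lies in $[\Delta/2,\Delta]$. Suppose that $f_0(0)=0$ and $f_0(t)\ge\min\{|t|,1\}$. Then (10) shows that the rescaled regular pair is an instance. It also shows that every admissible point has $W(x)\le12\Delta_0$ in normalized units.

**Theorem 6** *For every sublinear concave penalty $f$ there are $c_f,C_f>0$ with the following property. Let $L,\Delta,\varepsilon>0$ satisfy $K:=L\Delta/\varepsilon^2\ge C_f$. Then there are a scale $\sigma>0$ and a distribution on instances with penalty $L\sigma^2f(\cdot/\sigma)$, with $n\le K^{23}$ and*

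$$c_fL\,I\preceq A^\top A\preceq L\,I,$$

*on which every algorithm making at most $c_fK$ products returns an admissible $\varepsilon$-fixed point with probability at most $1/3$.*

**Proof** Let $f_0=L_0\sigma_0^2f(\cdot/\sigma_0)$ with $\sigma_0\ge1$. By concavity, $f_0(1)\ge L_0\sigma_0f(1)$, so we can fix $\sigma_0$ with $f_0(1)\ge1$. Then $f_0(t)\ge\min\{|t|,1\}$.

Consider one coordinate of the step (3) in normalized units. It maps some $z\in\mathbb R$ to a minimizer $z^+$ of $f_0(t)+L_0(t-z)^2$, and the corresponding entry of $\varphi$ is $2L_0(z-z^+)$. Comparison with $t=z$ and subadditivity give

$$L_0(z-z^+)^2\le f_0(z)-f_0(z^+)\le f_0(z-z^+).$$

Since $f_0$ is sublinear, $\|\varphi\|_\infty\le B$ for some $B\ge2$ depending only on $f$.

Fix $X\ge1$ with $f_0(X)/X\le b/4$. By concavity, all subgradients of $f_0$ outside $[-X,X]$ have magnitude at most $b/4$. Use the regular instances with these $B$ and $X$, scaled by (19) and (20). Then $N=\Theta(K)$, and for $C_f$ large, $N$ is large and at least $X$. The number $\kappa$ depends only on $f$, which gives the spectral bounds.

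Suppose an algorithm with at most $N-4$ products returns an admissible $\varepsilon$-fixed point $x$. With two more products it can compute the minimizer $x^+$ of (3) nearest to $x$. By (4), $x^+$ is admissible and satisfies (11) in normalized units. By (∗), this has probability $o(1)$. ∎

**Remark 7** *For $\ell_0$ and $\ell_q$, choosing $\sigma$ only chooses the regularization weight. Iterating (3) matches Theorem 6 up to a constant. The dictionaries in the theorem have bounded condition number, so the same iteration would converge linearly on them for any convex penalty. The polynomial cost is caused by the nonconvexity of the known function $f$.*

### 3.3 Extension to KKT Points

For Lipschitz penalties the KKT residual is itself meaningful. The parameter $X$ now lets us track the dependence on the concavity.

**Theorem 8** *There are absolute constants $c_1,c_2,C_1>0$ with the following property. Fix a profile $\psi$. Let $0<\rho\le L$ and $\Delta,\varepsilon>0$ satisfy*

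$$K:=\sqrt{L\rho}\,\Delta/\varepsilon^2\ge C_1L/\rho.$$

*Then there are $\lambda>0$ and a distribution on instances with penalty $f_{\lambda,\rho}$ and $n\le K^{23}$, on which every algorithm making at most $c_1K$ products returns an admissible $\varepsilon$-KKT point with probability at most $1/3$. If $\rho\le c_2L$, the word "admissible" can be omitted.*

**Proof** Take

$$B=2L_0,\qquad\rho_0=\rho L_0/L,\qquad f_0=f_{B,\rho_0},\qquad X=2B/\rho_0=4L/\rho.$$

The scaling (19) turns $f_0$ into $f_{\lambda,\rho}$ with $\lambda=k\sigma_1B$. By (20), $N=\lfloor K/(2C_B)\rfloor$. For $C_1$ large, $N$ is large and at least $X$.

Since $\rho_0\le L_0$, the slope of $f_0$ on $(0,1)$ is at least $1$, so $f_0(t)\ge\min\{|t|,1\}$. All subgradients of $f_0$ are bounded by $B$, and they vanish outside $[-X,X]$. Hence every normalized $\varepsilon_0$-KKT point satisfies (11), and (∗) proves the first assertion.

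For the second assertion, let $x$ be any normalized $\varepsilon_0$-KKT point, with subgradient vector $\varphi$. Then

$$\varphi_jx_j\ge|x_j|(B-\rho_0|x_j|)_+.$$

If $|x_j|\le X/4$, the right side is at least $|x_j|$. If $|x_j|>X/4$, then $\kappa x_j^2\ge\kappa X^2/16$. Now $\kappa X$ is an absolute constant and $X\ge4/c_2$, so $\kappa x_j^2\ge1$ when $c_2$ is small enough. It follows that

$$M(x)\le\langle\varphi,x\rangle+\kappa\|x\|^2\le\langle\varphi,x\rangle+\|Ax\|^2.$$

Take the inner product of the KKT residual with $x$ and use (9):

$$\tfrac12W(x)\le\|Ax\|^2+\langle\varphi,x\rangle\le\tfrac14W(x)+\Delta_0+\varepsilon_0\sqrt{W(x)/\kappa}.$$

The last term is at most $W(x)/8+2\varepsilon_0^2/\kappa\le W(x)/8+2\Delta_0$. Thus $W(x)\le24\Delta_0$ without any assumption on $F(x)$, and (∗) applies again. ∎

**Remark 9** *For MCP and SCAD, $f_{\lambda,\rho}(t)+\rho t^2/2$ is convex. In the range of Theorem 8, the bound (5) is $O(K)$, and it matches the theorem when $\rho\le c_2L$. When $\rho>c_2L$, iterating (3) returns an admissible $\varepsilon$-KKT point after $O(K)$ products. Theorem 8 is therefore tight for these two penalties in both cases.*

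## 4 Discussion

**Consequences for LADMP.** The lower bounds allow arbitrary computation between products. They cover every choice of penalty schedule, multiplier update, momentum and initialization. They also cover support detection followed by least squares, as in the fast variant of LADMP, provided that the least squares step accesses $A$ through counted products.

**The Constrained Form.** Suppose $(x,y)$ and a multiplier $\nu$ satisfy the KKT conditions of (1) up to $\varepsilon$. That is, $\|\varphi+A^\top\nu\|$, $\|y+\nu\|$ and $\|Ax+y-c\|$ are at most $\varepsilon$, with $\varphi_j\in\partial f(x_j)$. Then $x$ is a $(1+2\sqrt L)\varepsilon$-KKT point of (2). For fixed $L$, Theorem 8 thus applies to the primal-dual residual as well.

**Restrictions.** The regularization weight shrinks with $\varepsilon$, so the theorems do not describe the asymptotic rate on one fixed problem. The bounds are in terms of the gap $\Delta$, which is much smaller than $\|c\|^2$ in our instances. We have not removed admissibility from Theorem 6, or from Theorem 8 when $\rho>c_2L$. The exponent $23$ is not optimized.

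## 5 Conclusion

We determined, up to constants, the worst-case number of matrix-vector products needed for admissible approximate fixed points of sparse coding with sublinear concave penalties. We did the same for approximate KKT points with MCP and SCAD, where admissibility is required only when $\rho$ is comparable to $L$. The worst case is taken over the dictionary, the signal, the dimension and the scale of the penalty, for small $\varepsilon$. In this setting, no variant of LADMP and no other matrix-vector method improves on the order $\varepsilon^{-2}$.
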